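\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bG{\mathbf G}\def\bJ{\mathbf J}
\def\bR{\mathbf R}\def\bW{\mathbf W}\def\bX{\mathbf X}\def\bY{\mathbf Y}
\def\bZ{\mathbf Z}\def\bu{\mathbf u}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\eps{\varepsilon}\def\nnz{{\rm nnz}}\def\sr{{\rm sr}}\def\Ent{{\rm Ent}}

\begin{document}
\title{Sharp Tensor Sketching via Sparsification:\\ Arbitrary Order and the Leading Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many nonzero entries are needed to approximate a $k$th order tensor in spectral norm when the order, like the dimensions, may grow. For $d\times\cdots\times d$ tensors of stable rank at most $r$, where $r\ge2$, and a small relative error $\eps$, we show that the worst case sample complexity is of the order $k\log k\cdot dr/\eps^2+d^{k/2}r^{1/2}/\eps$, with constants free of $d$, $k$, $r$ and $\eps$, outside a narrow window where the two terms cross. When the second term dominates sufficiently and $\eps\to0$, we also find the leading constant: the complexity is $(1+o(1))d^{k/2}r^{1/2}/\eps$, uniformly in $k$. The upper bounds are attained by polynomial time sampling algorithms, and the lower bounds hold for all sparse tensors. Inside the window, we show that an extra factor is unavoidable for sketches that preserve signs.
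\end{abstract}

\section{Introduction}
Multiway arrays are often too large to store or to work with, and it is natural to replace them by sparse sketches. In some applications, such as imaging, the size comes from a few long modes. In others, such as contingency tables, quantum states and discretized multivariate functions, it comes from a large number of short ones. A theory of sparsification that covers both has to treat the order of the tensor as a parameter.

Entrywise sparsification was first developed for matrices \citep[see, e.g.,][]{AHK,AM,KD}, and was extended to tensors by \citet{NDT} and \citet{BS}. Let $\nnz(\cdot)$ count nonzero entries, let $\|\cdot\|$ be the spectral norm, and let $\sr(\bA)=\|\bA\|_{\rm F}^2/\|\bA\|^2$ be the stable rank. Our starting point is the main theorem of \citet{XY}. For a $k$th order tensor $\bA\in\RR^{d\times\cdots\times d}$, it gives a sketch with $\|\widehat\bA-\bA\|\le\eps\|\bA\|$ and, apart from powers of $\log\log d$,
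\begin{equation}\label{eq:XY}
\nnz(\widehat\bA)\le C_k\left(\frac{d\cdot\sr(\bA)}{\eps^2}\log^2d+\frac{d^{k/2}\,\sr(\bA)^{1/2}}{\eps}\log^{k+4}d\right).
\end{equation}

Independent sampling has since become much better understood. \citet{Boe} and \citet{LP} bounded the norms of random tensors with losses polynomial in $k$; see also \citet{DW}. \citet{LL} compared the norm with the largest Euclidean norm of a fiber, with the optimal factor $\sqrt{k\log k}$. A fiber is at least as large as each of its entries, so this comparison puts a factor of at least $\sqrt{k\log k}$ on the second term of \eqref{eq:XY}. \citet{ZZ} found the exact order of the worst case error of the Xia--Yuan sampler for $k=3$ and $d^2$ samples, and it contains a factor $\sqrt{\log d/\log\log d}$. These results describe particular random tensors. Our question is what the best sketch can achieve.

Write $n^*$ for the least $n$ such that every real $d\times\cdots\times d$ tensor of order $k$ and stable rank at most $r$ has a sketch with relative error at most $\eps$ and at most $n$ nonzero entries. We show that, for $r\ge 2$ and small $\eps$,
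\begin{equation}\label{eq:main}
n^*\asymp k\log k\cdot\frac{dr}{\eps^2}+\frac{d^{k/2}r^{1/2}}{\eps},
\end{equation}
with constants that do not depend on $k$ or $d$, as long as the right side is $O(d^k)$. The exception is a window in which the ratio of the second term to the first lies between $(\log dk)^{-1/2}$ and an arbitrarily small fixed power of $dk$. There our bounds differ by a factor $O(\min\{\log dk,\,k\log k\}^{1/2})$. Furthermore, if $\eps\to0$ and $r/\eps^2\le d^k(dk)^{-4-\gamma}$ for a fixed $\gamma>0$, then
\begin{equation}\label{eq:exact}
n^*=(1+o(1))\,\frac{d^{k/2}r^{1/2}}{\eps}.
\end{equation}
In this range the factor $C_k\log^{k+4}d$ in \eqref{eq:XY} is thus replaced by its best possible value, one. The range is nonempty for each fixed $k\ge5$ as $d\to\infty$, and for each fixed $d\ge2$ as $k\to\infty$.

Our algorithms sample entries one at a time, but \emph{defer} an entry if keeping it would create a crowded configuration. The decision is made before the coin for that entry is tossed, so it introduces no bias. Deferred entries are sampled later at a finer scale. The timing matters: \citet[Proposition 2.9]{ZZ} show that deleting or downweighting entries after independent sampling cannot remove its logarithmic loss.

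Section~\ref{sec:spa} presents the algorithms and their guarantees. Section~\ref{sec:low} gives the lower bounds. The proofs are in Section~\ref{sec:proof}, with two technical lemmas proved in the Appendix.

\section{Tensor Sparsification}\label{sec:spa}
Let $k\ge2$ and $d_1,\ldots,d_k\ge2$, and put
$$D=d_1\cdots d_k,\qquad N=d_1+\cdots+d_k.$$
Then $2k\le N\le D$ and $\log D\le k\log(N/k)\le N/e$. The spectral norm $\|\bA\|$ is the maximum of $\langle\bA,\bu_1\otimes\cdots\otimes\bu_k\rangle$ over unit vectors $\bu_j\in\RR^{d_j}$. Its dual is the nuclear norm $\|\bA\|_*$, and $\|\bA\|_1$ is the sum of the absolute values of the entries. The letters $C$ and $c$ denote positive \emph{absolute} constants that may change from line to line.

We call a position $\omega=(i_1,\ldots,i_k)$ a \emph{cell}, and identify it with the set of its $k$ \emph{vertices} $(j,i_j)$. There are $D$ cells and $N$ vertices. A mode $j$ \emph{fiber} is a set of cells obtained by fixing all indices but the $j$th. We write $\omega\sim\zeta$ if two cells differ in exactly one index. For a nonempty set $F$ of cells, let
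$$\nu(F)=\Big|\bigcup_{\omega\in F}\omega\Big|-k,$$
and let $\nu(\emptyset)=0$. Algorithm~\ref{alg:one} is the basic step.

\begin{algorithm}[ht]
\caption{Sampling with Deferral}\label{alg:one}
\begin{algorithmic}
\State Input: a tensor $\bY$, parameters $\sigma>0$ and $0<M\le1$, and a list of tests.
\State Set $\bB=\bR=\mathbf 0$ and $S=\emptyset$.
\For{each cell $\omega$ with $Y(\omega)\ne0$, in a fixed order}
\State Set $P(\omega)=\min\{1,\ Y(\omega)^2/\sigma^2+|Y(\omega)|/M\}$ and $b(\omega)=|Y(\omega)|/P(\omega)$.
\If{$P(\omega)=1$} set $B(\omega)=Y(\omega)$. \Comment{keep}
\ElsIf{some test fires at $(\omega,S)$} set $R(\omega)=Y(\omega)$. \Comment{defer}
\Else{} with probability $P(\omega)$, set $B(\omega)=Y(\omega)/P(\omega)$ and add $\omega$ to $S$.
\EndIf
\EndFor
\State Output: $\bB$ and $\bR$.
\end{algorithmic}
\end{algorithm}

Probabilities that mix absolute values and squares go back to \citet{AM} and \citet{KD}. Postponing a random choice when it becomes dangerous is an idea from the algorithmic local lemma of \citet{Beck}. We use two kinds of tests. Fix a tuning parameter $L\ge\log(ek)$ and set
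\begin{equation}\label{eq:kappa}
\kappa^2=\min\big\{\lceil\log_LN\rceil,\ k\lceil\log_Lk\rceil\big\}.
\end{equation}

\paragraph*{Load test.} The \emph{load} of a set $E$ of cells is $\sum_{\zeta\in E\cap S}b(\zeta)^2$. If $\kappa^2=k\lceil\log_Lk\rceil$, the test fires when, for some $j$, the mode $j$ fiber through $\omega$ has load at least $c_j=(d_j/N+1/k)/2$. Otherwise it fires when, for some $\zeta\sim\omega$, the set $\{\zeta':\zeta'\sim\zeta\}$ has load at least $1$.

\paragraph*{Cluster tests.} A \emph{product distribution} on cells has the form $\mu(\omega)=\prod_{v\in\omega}w_v$, where the weights $w_v\ge0$ sum to one in each mode. Its entropy is $\Ent(\mu)=\sum_vw_v\log(1/w_v)$. Let $m\ge1$ be an integer, $s\ge1$ and $0<t<1$. The test $(m,s,t)$ fires if there are a product distribution $\mu$ and a set $F\subseteq S$ of $m$ cells such that
\begin{itemize}
\item[(i)] each $mw_v$ is an integer, at most $s$ vertices outside $\omega$ have positive weight, and $\Ent(\mu)\le2\log(1/t)$;
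\item[(ii)] $\prod_{\zeta\in F}b(\zeta)^2\mu(\zeta)\ge t^{2m}$.
\end{itemize}

Algorithm~\ref{alg:two} repeats the basic step on the deferred entries. Its list of cluster tests and the absolute constant $C_0$ are specified in Section~\ref{sec:p1}.

\begin{algorithm}[ht]
\caption{Tensor Sparsification}\label{alg:two}
\begin{algorithmic}
\State Input: a tensor $\bA$, a tolerance $\eta>0$, and $L\ge\log(ek)$.
\State Set $\sigma^2=1/(12LN)$, $M^2=1/(8\kappa^2)$, $\widehat\bA=\mathbf 0$ and $\bR_0=\bA$.
\For{$\ell=1,2,\ldots$, as long as $\bR_{\ell-1}\ne\mathbf 0$}
\State Set $\eta_\ell=2^{-\ell}\eta/C_0$ and run Algorithm~\ref{alg:one} on $\bR_{\ell-1}/\eta_\ell$ to get $\bB$ and $\bR$.
\State Add $\eta_\ell\bB$ to $\widehat\bA$ and set $\bR_\ell=\eta_\ell\bR$.
\EndFor
\State Output: $\widehat\bA$.
\end{algorithmic}
\end{algorithm}

The loop ends because every remaining entry eventually has $P(\omega)=1$. The output is unbiased, and each of its entries is a nonnegative multiple of the corresponding entry of $\bA$.

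\begin{theorem}\label{thm:main}
For every $\bA\in\RR^{d_1\times\cdots\times d_k}$, $\eta>0$ and $L\ge\log(ek)$, the output of Algorithm~\ref{alg:two} satisfies $\|\widehat\bA-\bA\|\le\eta$ with probability at least $1-1/D$, and
$$\EE\,\nnz(\widehat\bA)\le C\left(LN\frac{\|\bA\|_{\rm F}^2}{\eta^2}+\kappa\frac{\|\bA\|_1}{\eta}\right).$$
The expected number of arithmetic operations is at most $D^C$. If \eqref{eq:kappa} is replaced by $\kappa^2=k\lceil\log_Lk\rceil$, the same guarantees hold without any cluster tests, and the expected number of operations is at most $CkD$.
\end{theorem}

Since $\|\bA\|_1\le\sqrt D\|\bA\|_{\rm F}$, the choice $\eta=\eps\|\bA\|$ gives
$$\EE\,\nnz(\widehat\bA)\le C\left(L\,\frac{N\cdot\sr(\bA)}{\eps^2}+\kappa\,\frac{(D\cdot\sr(\bA))^{1/2}}{\eps}\right).$$
Three values of $L$ are of particular interest. With $L=\log(ek)$ we have $\kappa^2\le C\min\{\log N,k\log k\}$, which already removes all the logarithms of $d$ from \eqref{eq:XY}. With $L=k$ we have $\kappa^2\le k$. With $L=N^\gamma\log(ek)$ we have $\kappa^2\le\lceil1/\gamma\rceil$, whatever the order. One can also choose $\eta$ from a sampling budget, without computing $\|\bA\|$. We have not optimized the constants, and those in the cluster tests are far too large for practical use.

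At the price of a larger first term, the constant in the second can be brought down to one.

\begin{theorem}\label{thm:exact}
For every $\gamma\in(0,1)$ there is $N_0$, depending on $\gamma$ only, with the following property. If $N\ge N_0$, then for every $\bA\in\RR^{d_1\times\cdots\times d_k}$ and $\eta>0$, a randomized algorithm with $D^{C/\gamma}$ expected operations returns $\widehat\bA$ such that $\|\widehat\bA-\bA\|\le\eta$ with probability at least $1-2/D$, and
$$\EE\,\nnz(\widehat\bA)\le(1+\gamma)\left(N^{2+\gamma}\frac{\|\bA\|_{\rm F}^2}{\eta^2}+\frac{\|\bA\|_1}{\eta}\right).$$
\end{theorem}

Here a single retained entry can use up almost all of the tolerance, so the proof cannot afford to lose a constant factor. It rests on the following exact statement, which extends to tensors the fact that a permutation matrix has norm one.

\begin{theorem}\label{thm:comb}
If every nonempty subset $F$ of the support of a tensor $\bB$ satisfies $\nu(F)\ge2(|F|-1)$, then $\|\bB\|=\max_\omega|B(\omega)|$.
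\end{theorem}

\section{Limits of Tensor Sketching}\label{sec:low}
In this section $d_1=\cdots=d_k=d$, and
$$H=dk\log(ek),\qquad \rho=r/\eps^2.$$
For matrices, \citet{BDM} proved a lower bound of the order $d/\eps^2$ using the all-ones matrix. The next result covers all orders and stable ranks, and places no restriction on the values in the sketch.

\begin{theorem}\label{thm:low}
There is an absolute constant $\eps_0>0$ such that, if $\eps\le\eps_0$, $r\ge1$ and $H\rho\le D$, then
$$n^*\ge\big(1-C\sqrt\eps-H^{-1/2}\big)\sqrt{D\rho}\ge\tfrac12\sqrt{D\rho}.$$
If also $r\ge2$, then $n^*\ge cH\rho$.
\end{theorem}

The condition $H\rho\le D$ is natural, since at its boundary a constant fraction of all entries is already needed. To compare with the upper bounds, condition on success in Theorem~\ref{thm:main}, with $L=\log(ek)$ or $L=N^\gamma\log(ek)$, and in Theorem~\ref{thm:exact}, with its parameter arbitrarily small. This gives the precise forms of \eqref{eq:main} and \eqref{eq:exact}.

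\begin{corollary}
Let $r\ge2$, $\eps\le\eps_0$, $H\rho\le D$ and $\gamma\in(0,1)$.
\begin{itemize}
\item[(a)] If $H\rho\ge\sqrt{D\rho\log N}$, then $cH\rho\le n^*\le CH\rho$.
\item[(b)] If $N^\gamma H\rho\le\sqrt{D\rho}$, then $\frac12\sqrt{D\rho}\le n^*\le C\sqrt{D\rho/\gamma}$.
\item[(c)] If $\gamma$ is fixed, $\rho\le DN^{-4-\gamma}$ and $\eps\to0$, then $n^*/\sqrt{D\rho}\to1$, uniformly in $d$, $k$ and $r$.
\end{itemize}
\end{corollary}

It is tempting to expect that $\kappa$ can be dropped between (a) and (b) as well. This is false for any scheme that preserves signs, and hence for any that samples and rescales entries. Let $\bJ$ be the all-ones tensor.

\begin{theorem}\label{thm:rem}
Fix $k\ge3$ and $\lambda\ge1$, and let $\eta=\lambda d$. For all sufficiently large $d$, every entrywise nonnegative $\bB$ with $\|\bB-\bJ\|\le\eta$ has $\nnz(\bB)\ge\sqrt k\,D/(8\eta)$.
\end{theorem}

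In this example $\sqrt{D\rho}=D/\eta=\lambda d\rho$. Consider guarantees of the form $a_kd\rho+b_k\sqrt{D\rho}$, valid for all $d$. Letting $\lambda\to\infty$ shows that a sign preserving scheme needs $b_k\ge\sqrt k/8$, whatever $a_k$ is. Theorem~\ref{thm:low}, with $H\rho=D$ and $d\to\infty$, shows that every scheme needs $a_k\ge ck\log k$, whatever $b_k$ is. Theorem~\ref{thm:main} attains each of these orders, with $L=k$ and $L=\log(ek)$ respectively. We do not determine the order of $n^*$ uniformly in $k$ inside the window, nor the leading constant for $k\le4$.

\section{Proofs}\label{sec:proof}
We start with notation for one run of Algorithm~\ref{alg:one}. Its error is $\bX=\bB+\bR-\bY$. Only cells with $0<P(\omega)<1$ contribute to $\bX$, and they satisfy
\begin{equation}\label{eq:basic}
b(\omega)\le M\le1,\qquad P(\omega)b(\omega)^2\le\sigma^2.
\end{equation}
Toss independent coins $\Delta(\omega)\sim{\rm Bernoulli}(P(\omega))$ for all these cells, including those that end up deferred, and let $S_0=\{\omega:\Delta(\omega)=1\}$. We always have $S\subseteq S_0$, so a test that fires at $(\omega,S)$ also fires at $(\omega,S_0)$.

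For a product distribution $\mu$, put $x_\mu(\omega)=b(\omega)\sqrt{\mu(\omega)}$. A set of cells is \emph{$t$-heavy} if, for some $\mu$, we have $x_\mu>t$ throughout the set. A \emph{level} is a number $t=2^{-i}$ with $i\ge1$ an integer. Write
$$S_t=\{\omega\in S:t<x_\mu(\omega)\le2t\},\qquad
\Phi_\theta=\sup_\mu\sum_{\omega\in S:\,x_\mu(\omega)>\theta}x_\mu(\omega).$$

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:p1}
The proof uses three lemmas. The first is the split into light and heavy terms due to Kahn and Szemer\'edi \citep{FKS}, in martingale form.

\begin{lemma}\label{lem:light}
For any list of tests, $\theta>0$ and $0<\delta\le1/2$, with probability at least $1-D^{-3}$,
$$(1-\delta)\|\bX\|\le\Phi_\theta+2\sigma^2/\theta+2\theta N\log(3k/\delta).$$
\end{lemma}
\begin{proof}
Let $h=N\log(3k/\delta)\ge3\log D$. Products of $\delta/k$-nets of the unit spheres give a set of at most $e^h$ unit rank one tensors $\bu$ over which $\max\langle\bX,\bu\rangle\ge(1-\delta)\|\bX\|$. Fix such a $\bu$ and let $\mu(\omega)=u(\omega)^2$. Then
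$$\langle\bX,\bu\rangle=\sum_\omega\pm\chi(\omega)\{\Delta(\omega)-P(\omega)\}x_\mu(\omega).$$
The signs are deterministic, and the indicator $\chi(\omega)$ that $\omega$ is not deferred depends only on earlier coins. By \eqref{eq:basic}, $\sum_\omega P(\omega)x_\mu(\omega)^2\le\sigma^2$. The terms with $x_\mu(\omega)>\theta$ therefore sum to at most $\Phi_\theta+\sigma^2/\theta$.

The other terms are martingale differences bounded by $\theta$. Since $e^z\le1+z+z^2$ for $|z|\le1$, their sum $Z$ obeys $\EE e^{Z/\theta}\le e^{\sigma^2/\theta^2}$. Hence $\PP(Z>\sigma^2/\theta+2\theta h)\le e^{-2h}$, and a union bound finishes the proof.
\end{proof}

The second lemma analyzes the cluster tests by the method of types \citep[see, e.g.,][]{Csi}. For a nonempty set $F$, let $\mu_F$ be the product distribution in which $w_v$ is the fraction of cells of $F$ containing $v$. By Gibbs' inequality in each mode, $\mu_F$ maximizes $\prod_{\zeta\in F}\mu(\zeta)$ over product distributions, and the maximum is $e^{-|F|\Ent(\mu_F)}$. As $b\le1$, every $t$-heavy set $F$ satisfies
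\begin{equation}\label{eq:gibbs}
\prod_{\zeta\in F}b(\zeta)^2\mu_F(\zeta)\ge t^{2|F|},\qquad\Ent(\mu_F)\le2\log(1/t).
\end{equation}

\begin{lemma}\label{lem:test}
For the test $(m,s,t)$, let $T=\{em(1+N/s)\}^s$. If $m\ge t^{-1/2}$, one may take $T=\{4e(1+N/s)\}^se^{16m}$ instead.
\begin{itemize}
\item[(a)] For each $\omega$, the test fires at $(\omega,S_0)$ with probability at most $T\{e\sigma^2/(mt^2)\}^m$. It can be performed in time polynomial in $T$ and $D$.
\item[(b)] If no cell is added to $S$ at a moment when the test fires there, then $S$ has no $t$-heavy subset $F$ with $|F|>m$ and $\nu(F)\le s$.
\end{itemize}
\end{lemma}
\begin{proof}
We first show that at most $T$ distributions satisfy (i). Put $n_v=mw_v$, and let $W$ be the set of vertices outside $\omega$ with $n_v>0$. With $z=s/(s+N)$, the number of choices of $W$ is at most
$$\sum_{i\le s}\binom Ni\le z^{-s}(1+z)^N\le\{e(1+N/s)\}^s.$$
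The counts on $W$ determine $\mu$ and have at most $m^s$ possible values. This gives the first choice of $T$.

For the second, mark in each mode a vertex of $W\cup\omega$ with the largest count. There are at most $2^s$ possible markings. The $|W|$ unmarked vertices have $n_v\le m/2$, and their counts determine $\mu$. For $1\le n\le m/2$,
$$\log(1+n)\log m\le\log(1+n)(1+\log_2n)\log(m/n)\le2n\log(m/n).$$
Also $\sum_vn_v\log(m/n_v)=m\,\Ent(\mu)\le4m\log m$, and $m\ge2$. The unmarked counts therefore satisfy $\prod(1+n_v)\le e^{8m}$. The number of such vectors of nonnegative integers is at most $e^{16m}\{\sum_{n\ge0}(1+n)^{-2}\}^s\le e^{16m}2^s$, as required.

For each $\mu$, summing over the $m$-sets $F$ that satisfy (ii) and using \eqref{eq:basic} gives
$$\sum_F\PP(F\subseteq S_0)\le\sum_F\prod_{\zeta\in F}\frac{\sigma^2}{b(\zeta)^2}
\le\Big(\frac{\sigma^2}{t^2}\Big)^m\sum_F\prod_{\zeta\in F}\mu(\zeta)\le\frac1{m!}\Big(\frac{\sigma^2}{t^2}\Big)^m.$$
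The probability bound follows from $m!\ge(m/e)^m$. To perform the test, list the candidates for $\mu$ as above, check (i), and check (ii) on the $m$ cells of $S$ with the largest $b^2\mu$.

For (b), pass to a subset so that $|F|=m+1$, and let $\omega$ be the cell of $F$ added last. By \eqref{eq:gibbs}, the set $F'=F\setminus\{\omega\}$ and the distribution $\mu_{F'}$ made the test fire at $\omega$.
\end{proof}

The third lemma charges each heavy term either to a vertex or to a fiber. Arguments of this kind go back to \citet{FKS} and \citet{FO}. The closest is that of \citet{LL}, which uses the largest fiber norm and loses a factor $\sqrt{k\log k}$. The version below has no dependence on $k$. Its proof is in the Appendix.

\begin{lemma}\label{lem:geo}
Suppose that $b\le1$ on $S$ and
\begin{equation}\label{eq:load}
\sum_{\omega\in S:\,\omega\sim\zeta}b(\omega)^2\le2\quad\text{for every cell }\zeta.
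\end{equation}
Then for every product distribution $\mu$ there are sets $F_t\subseteq S_t$ such that, summing over all levels,
$$\sum_tt\,\nu(F_t)\le C,\qquad\sum_t\sum_{\omega\in S_t\setminus F_t}x_\mu(\omega)\le C.$$
\end{lemma}

We now analyze one round of Algorithm~\ref{alg:two}, conditionally on the earlier rounds.

\paragraph*{The load test.} Either form of the test guarantees \eqref{eq:load}. Indeed, the sum there is at most $\sum_j(c_j+M^2)\le9/8$ under the first form, and at most $1+M^2$ under the second.

By Chernoff's bound, a sum of independent variables in $[0,M^2]$ with mean at most $a/(6L)$ reaches $a$ with probability at most $\{e/(6L)\}^{a/M^2}\le(2L)^{-a/M^2}$. We apply this to loads in $S_0$. In the first form the mean is at most $d_j\sigma^2\le c_j/(6L)$, and $c_j\ge1/(2k)$. In the second it is at most $N\sigma^2\le1/(6L)$. The test thus fires at a given cell with probability at most
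$$k(2L)^{-4\lceil\log_Lk\rceil}\le1/16\qquad\text{or}\qquad N(2L)^{-8\lceil\log_LN\rceil}\le1/16,$$
respectively.

\paragraph*{The cluster tests.} Let $K=\lceil e^{35}\rceil$, and let $\theta$ be the level in $[\sigma^2,2\sigma^2)$. For each level $t\ge\theta$, put
$$\tau=\tau_t=t/\sigma^2\ge1,\qquad s_t=t^{-1/2}+t^{-1}\tau^{-1/2}.$$
Consider the tests $(m,s,t)$ with $s\ge s_t$ an integer and $m=Ks$. We have $m\ge t^{-1/2}$ and $N/s\le N\sigma^2\tau^{3/2}\le\tau^{3/2}$. Hence the second choice of $T$ in Lemma~\ref{lem:test} satisfies
$$T\le(8e\tau^{3/2})^se^{16m}\le Q:=(e^{17}\tau^{1/4})^m,
\qquad\text{while}\qquad
\Big(\frac{e\sigma^2}{mt^2}\Big)^m\le\Big(\frac e{K\sqrt\tau}\Big)^m\le Q^{-2}.$$
The test fires at a given cell with probability at most $1/Q$. Over all these tests,
$$\sum Q^{-1/2}\le\sum_{i\ge1}\sum_{s\ge2^{i/2}}e^{-8Ks}\le1/16.$$
Algorithm~\ref{alg:two} uses the load test and those cluster tests for which $Q\le D^8$. A round then takes at most $D^C$ operations, and each cell is deferred with probability at most $1/8$. Let $\mathcal E$ be the event that no test with $Q>D^8$ fires at any $(\omega,S_0)$. Its complement has probability at most $D\cdot D^{-4}\sum Q^{-1/2}\le D^{-3}$.

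\paragraph*{Upper bound for $\Phi_\theta$.} Assume $\mathcal E$, fix $\mu$, and take the sets $F_t$ of Lemma~\ref{lem:geo}. Each $F_t$ is $t$-heavy. For $t\ge\theta$, Lemma~\ref{lem:test}(b) with $s=\lceil s_t+\nu(F_t)\rceil$ gives $|F_t|\le Ks$. Therefore
$$\sum_{t\ge\theta}\sum_{\omega\in F_t}x_\mu(\omega)\le2K\sum_{t\ge\theta}\big\{t+\sqrt t+\tau_t^{-1/2}+t\,\nu(F_t)\big\}\le C.$$
With the second bound of Lemma~\ref{lem:geo}, this shows that $\Phi_\theta\le C$.

Suppose instead that $\kappa^2=k\lceil\log_Lk\rceil$ and no cluster test is performed. Cells with $x_\mu(\omega)>1/k$ contribute at most $k\sum_{\omega\in S}x_\mu(\omega)^2\le kM^2\le1$. For $\theta\le t<1/k$, use $s=\lceil s_t+\nu(F_t)+\log D/\log(e\tau)\rceil$. Then $\log Q\ge(K/4)s\log(e\tau)>8\log D$, so Lemma~\ref{lem:test}(b) still applies on $\mathcal E$. Since
$$\log D\le k\log\frac1{k\sigma^2}=k\Big(\log\tau+\log\frac1{kt}\Big)\le k\log(e\tau)\log\frac e{kt},$$
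the additional contribution is at most $2K\sum_{t<1/k}kt\log\{e/(kt)\}\le C$. Again $\Phi_\theta\le C$.

\paragraph*{Combining the rounds.} We have $\theta N\log(6k)\le C$ because $L\ge\log(ek)$. By Lemma~\ref{lem:light} with $\delta=1/2$, there is an absolute constant $C_0$ such that the error $\bX_\ell$ of round $\ell$ satisfies $\|\bX_\ell\|\le C_0$ with conditional probability at least $1-2D^{-3}$. If this holds in every round, then
$$\|\widehat\bA-\bA\|=\Big\|\sum_\ell\eta_\ell\bX_\ell\Big\|\le\eta.$$
A given cell reaches round $\ell$ with probability at most $8^{1-\ell}$. The expected number of visits to cells, and so also of rounds, is at most $8D/7$. The failure probability is therefore at most $16/(7D^2)\le1/D$. The operation counts follow too, because the first form of the load test reads and updates only $k$ counters per visit. Finally,
$$\EE\,\nnz(\widehat\bA)\le\sum_{\ell\ge1}8^{1-\ell}\left(\frac{\|\bA\|_{\rm F}^2}{\sigma^2\eta_\ell^2}+\frac{\|\bA\|_1}{M\eta_\ell}\right)
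\le C\left(LN\frac{\|\bA\|_{\rm F}^2}{\eta^2}+\kappa\frac{\|\bA\|_1}{\eta}\right).\eqno\square$$

\subsection{Proof of Theorem~\ref{thm:exact}}
Here $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, at a rate depending only on $\gamma$. We take $N$ large throughout. Put $\beta=\gamma/6$, $M=1$ and $\sigma^2=N^{-2-\gamma}$. Let $\theta$ and $\theta_1$ be the smallest levels that are at least $N^{-1-\beta}$ and $N^{-\gamma/4}$, respectively. We use no load test, and consider two families of cluster tests:
\begin{itemize}
\item[(I)] $(m,2m,\theta_1)$ for $1\le m\le N$;
\item[(II)] $(m_t,(2+3\beta)m_t,t)$ for levels $\theta\le t<\theta_1$, where $m_t=\lceil t^{-1/(1+\beta)}\rceil\le N$.
\end{itemize}

\paragraph*{Probability of deferral.} In (I), the first choice of $T$ gives $T\le(2eN)^{2m}$, and $e\sigma^2/(m\theta_1^2)\le eN^{-2-\gamma/2}$. In (II), the second choice gives $T\le\{C(N/m)^{2+3\beta}\}^m$, and $e\sigma^2/(mt^2)\le eN^{-2-\gamma}m^{1+2\beta}$. In both families, $T\le N^{3m}$ and the test fires at a given cell with probability at most
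$$(CN^{-\gamma/2})^m\le N^{-\gamma m/4}.$$
At most $C\log N$ tests share a value of $m$, so these probabilities sum to $o(1)$.

Run Algorithm~\ref{alg:one} with the tests for which $N^{\gamma m/4}\le D^6$. This takes $D^{C/\gamma}$ operations. There are at most $2N$ other tests, so with probability at least $1-D^{-3}$ none of them fires at any $(\omega,S_0)$. Assume this event, so that Lemma~\ref{lem:test}(b) applies to all tests in (I) and (II).

\paragraph*{Upper bound for $\Phi_\theta$.} Fix $\mu$. The set $S^*=\{\omega\in S:x_\mu(\omega)>\theta_1\}$ has at most $\theta_1^{-2}\le N$ cells. By (I), each of its nonempty subsets $F$ has $\nu(F)\ge2(|F|-1)$. Theorem~\ref{thm:comb}, applied to the indicator of $S^*$, gives
$$\sum_{\omega\in S^*}x_\mu(\omega)\le\sum_{\omega\in S^*}\sqrt{\mu(\omega)}\le1.$$

Next we claim that $|S_t|\le m_t$ for $\theta\le t<\theta_1$. Otherwise, take $F\subseteq S_t$ with $m'=m_t+1$ cells. Note that $m_t\ge\theta_1^{-1/2}\to\infty$. After a most frequent vertex is removed from each mode, $\nu(F)$ vertices of $F$ remain, each lying in $n_v\in[1,m'/2]$ cells of $F$. For $m'\ge4$, concavity gives $n_v\log(m'/n_v)\ge\log m'$. By \eqref{eq:gibbs},
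$$\nu(F)\log m'\le m'\Ent(\mu_F)\le2m'\log(1/t)\le2(1+\beta)m'\log m'.$$
Thus $\nu(F)\le(2+3\beta)m_t$, which (II) excludes. This proves the claim, and so
$$\Phi_\theta\le1+\sum_{t<\theta_1}4t^{\beta/(1+\beta)}=1+o(1).$$
By Lemma~\ref{lem:light} with $\delta=1/N$, we get $\|\bX\|\le1+o(1)$ with probability at least $1-2D^{-3}$.

\paragraph*{The deferred entries.} Apply this step to $\bY=\bA/\eta'$, where $\eta'=(1-\gamma/10)\eta$. On the event above, $\eta'\|\bX\|\le(1-\gamma/20)\eta$. Sparsify $\eta'\bR$ by Theorem~\ref{thm:main}, with tolerance $\gamma\eta/20$ and $L=N$, so that $\kappa=1$. Let $\widehat\bA$ be the sum of the result and $\eta'\bB$. Then $\|\widehat\bA-\bA\|\le\eta$ with probability at least $1-2/D$. Each cell is deferred with probability $o(1)$, so
$$\EE\,\nnz(\widehat\bA)\le\big\{(1-\gamma/10)^{-2}+o(1)\big\}\left(N^{2+\gamma}\frac{\|\bA\|_{\rm F}^2}{\eta^2}+\frac{\|\bA\|_1}{\eta}\right).$$
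The first factor is at most $1+\gamma$ for large $N$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:comb}}
We use the familiar passage from entropy inequalities to multilinear ones \citep[see, e.g.,][]{Fri}, together with a Poisson representation of entropy closely related to that of \citet{Li}.

Let $E$ be the support of $\bB$. It suffices to show that $z=\sum_{\omega\in E}\sqrt{\mu(\omega)}\le1$ for every product distribution $\mu$. Suppose that $z>0$. Let $p(\omega)=\sqrt{\mu(\omega)}/z$ on $E$, with marginals $p_1,\ldots,p_k$, and write $\Ent$ for Shannon entropy. By Gibbs' inequality,
\begin{equation}\label{eq:dual}
2\log z=2\Ent(p)+\sum_\omega p(\omega)\log\mu(\omega)\le2\Ent(p)-\sum_j\Ent(p_j).
\end{equation}
Let $F_y$ be the set of distinct cells in a sample from $p$ whose size is Poisson with mean $y$. Then
$$\EE(|F_y|-1)_+=\sum_\omega\big\{1-e^{-yp(\omega)}-p(\omega)(1-e^{-y})\big\}.$$
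For $0<a\le1$, integration by parts and Frullani's formula give
$$\int_0^\infty\{1-e^{-ay}-a(1-e^{-y})\}\frac{dy}{y^2}=a\int_0^\infty(e^{-ay}-e^{-y})\frac{dy}y=a\log\frac1a.$$
Hence $\Ent(p)=\int_0^\infty\EE(|F_y|-1)_+\,y^{-2}dy$. The $j$th indices of the sample form a Poisson sample from $p_j$. Applying the same identity to each of them, we obtain
$$\sum_j\Ent(p_j)=\int_0^\infty\EE\,\nu(F_y)\frac{dy}{y^2}\ge2\int_0^\infty\EE(|F_y|-1)_+\frac{dy}{y^2}=2\Ent(p).$$
Now \eqref{eq:dual} gives $z\le1$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:low}}
The hard instances come from random tensors on smaller boxes $I=[d]^h\times[q]$, where $1\le h\le k-1$ and $1\le q\le d$. Put $D'=qd^h$ and $H'=dh\log(eh)$. As $(h,q)$ increases lexicographically, $D'$ runs from $d$ to $D$, and $D'/H'$ runs from $1$ to at least $D/H$. Neither grows by more than a factor of two in one step. The following estimates are proved in the Appendix.

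\begin{lemma}\label{lem:nuc}
Let $\bW\in\RR^I$ have independent entries that are either all standard normal, or all centered and bounded by $2$. Then $\EE\|\bW\|\le C\sqrt{H'}$ and $\EE\|\bW\|_*\le CD'/\sqrt{H'}$.
\end{lemma}

\paragraph*{The first bound.} Since $1\le r/\eps\le D/H$, there is a box with $r/\eps\le D'/H'\le2r/\eps$. Given $a\in(0,1]$, draw independent signs with mean $a$ and center them. By Lemma~\ref{lem:nuc} and Markov's inequality, some outcome $\bW$ has $\|\bW\|\le C\sqrt{H'}$ and $\|\bW\|_*\le CD'/\sqrt{H'}$. Extend it to $[d]^k$ by
$$W'(i_1,\ldots,i_k)=W(i_1,\ldots,i_h,\phi(i_{h+1})),$$
where $\phi:[d]\to[q]$ takes each value at most $\lceil d/q\rceil$ times. This applies a linear map in each mode, and the product of their operator norms is at most $\sqrt{2D/D'}$. Therefore
$$\|\bW'\|\le C_1\sqrt{D\eps/r},\qquad\|\bW'\|_*\le C_1\sqrt{Dr/\eps},$$
where $C_1$ is absolute and in particular independent of $a$.

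Take $a=\min\{1,(1+C_1\sqrt\eps)/\sqrt r\}$ and $\bA=a\bJ+\bW'$. The entries of $\bA$ are $\pm1$, and $\bA=\bJ$ if $a=1$. Since $\|\bJ\|=\|\bJ\|_*=\sqrt D$, in either case
$$\sqrt{D/r}\le\|\bA\|\le(1+2C_1\sqrt\eps)\sqrt{D/r},\qquad\|\bA\|_*\le(1+C_1)\sqrt{Dr/\eps}.$$
In particular $\sr(\bA)\le r$. If $\|\bB-\bA\|\le\eps\|\bA\|$, then
$$\|\bB\|_1\ge\langle\bB,\bA\rangle\ge D-\eps\|\bA\|\|\bA\|_*\ge(1-C\sqrt\eps)D,$$
while each entry of $\bB$ has absolute value at most $1+\eps\|\bA\|\le(1+2C_1\sqrt\eps+H^{-1/2})\sqrt{D/\rho}$. Dividing gives the first inequality of the theorem. The second holds for small $\eps_0$ because $H>6$.

\paragraph*{The second bound.} Let $c_1\in(0,1)$ be a small absolute constant. If $c_1H\rho<4\sqrt D$, the claim follows from $n^*\ge\sqrt D/2$. Otherwise choose a box with $c_1H\rho/2\le D'\le c_1H\rho$. Then $d^{h+1}\ge D'\ge2\sqrt D\ge4$, so $h\ge k/4$ and $H'\ge cH$.

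Let $\bW$ be uniform on $[-1,1]^I$, and let $m=\lceil D'/2\rceil$. For $\Gamma\subseteq I$ with $|\Gamma|=m$, let $\mathcal K_\Gamma$ be the projection onto $\RR^\Gamma$ of the unit ball of the spectral norm. Urysohn's inequality states that a convex body $\mathcal K\subset\RR^m$ satisfies ${\rm vol}(\mathcal K)^{1/m}\le Cm^{-1}\EE\sup_{y\in\mathcal K}\langle g,y\rangle$, where $g$ is standard normal. Let $\bG$ be standard normal on $I$, and let $\bG_\Gamma$ be $\bG$ with the entries outside $\Gamma$ set to zero. By Jensen's inequality and Lemma~\ref{lem:nuc},
$${\rm vol}(\mathcal K_\Gamma)^{1/m}\le Cm^{-1}\EE\|\bG_\Gamma\|_*\le Cm^{-1}\EE\|\bG\|_*\le C/\sqrt H.$$
If $\bW$ is within spectral distance $\eta$ of a tensor with at most $D'/2$ nonzero entries, then its restriction to some $\Gamma$ lies in $\eta\mathcal K_\Gamma$. This has probability at most $2^{D'}(C\eta/\sqrt H)^m$, which is at most $1/2$ for $\eta=c_2\sqrt H$. The constant $c_2$ does not depend on $c_1$. By Lemma~\ref{lem:nuc}, we can fix an outcome $\bW$ that has no such approximation and satisfies $\|\bW\|\le C\sqrt H$.

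Form $\bA$ by replacing one entry of $\bW$ with $\sqrt{2D'/r}$ and padding with zeros. Then $\sr(\bA)\le1+r/2\le r$, and
$$\eps\|\bA\|\le\eps\big(\sqrt{2D'/r}+1+C\sqrt H\big)\le(\sqrt{2c_1}+C\eps_0)\sqrt H\le c_2\sqrt H$$
for small $c_1$ and $\eps_0$. Restriction to a box does not increase the spectral norm. A sketch of $\bA$ therefore gives an approximation of $\bW$ with at most one more nonzero entry. It follows that $n^*>D'/2-1\ge D'/4\ge c_1H\rho/8$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rem}}
We apply the hypergraph removal lemma \citep{Gow,NRS}, in the manner of \citet{RS}. The form we need is the following. For every $k\ge3$ and $a>0$ there is $a'>0$ such that, for large $N$, a $(k-1)$-uniform hypergraph on $N$ vertices with at least $aN^{k-1}$ edge-disjoint $k$-cliques has at least $a'N^k$ $k$-cliques.

Suppose that $\nnz(\bB)<\sqrt kD/(8\eta)$. For large $d$, the entries of $\bB$ sum to at least $D-\eta\sqrt D\ge D/2$. Call an entry large if it is at least $2\eta/\sqrt k$. The large entries then sum to at least $D/4$. Every fiber of $\bB$ has Euclidean norm at most $\eta+\sqrt d\le2\eta$. Hence there are at least $D/(8\eta)$ large entries, and at most $k$ on any fiber. A greedy choice gives a set $E$ of at least $d^{k-1}/(8k^2\lambda)$ of their cells, no two on a common fiber.

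Take the $(k-1)$-subsets of the cells of $E$ as edges. The cells of $E$ are edge-disjoint $k$-cliques, and every $k$-clique is a cell. Since $|E|\le d^{k-1}$, for large $d$ there is a clique $(i_1,\ldots,i_k)\notin E$. For each $j$, replacing $i_j$ by some $i_j'\ne i_j$ gives a cell of $E$. Let $\bu_j$ have entries $\sqrt{1-1/k}$ at $i_j$ and $1/\sqrt k$ at $i_j'$, and zeros elsewhere. As $\bB$ is nonnegative,
$$\langle\bB-\bJ,\bu_1\otimes\cdots\otimes\bu_k\rangle\ge2\eta(1-1/k)^{(k-1)/2}-2^{k/2}\ge2e^{-1/2}\eta-2^{k/2}.$$
This exceeds $\eta$ for large $d$, a contradiction.\hfill$\square$

\appendix
\section{Technical Lemmas}
\subsection{Proof of Lemma~\ref{lem:geo}}
Remove a vertex of largest weight from each mode, and let $U$ be the set of remaining vertices. Then $w_v\le1/2$ on $U$. Write $w(U)$ for its total weight, and define
$$\Lambda(y)=\sum_{v\in U:\,w_v<y}w_v,\qquad g(y)=\{1+\Lambda(y)\}^2,\qquad U_t=\{v\in U:w_v\ge t\,g(\sqrt t)\}.$$
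Let $F_t=\{\omega\in S_t:\omega\cap U\subseteq U_t\}$, so that $\nu(F_t)\le|U_t|$.

\paragraph*{The first sum.} Only levels with $S_t\ne\emptyset$ matter. For these, $t^2\le\max_\omega\mu(\omega)\le e^{-w(U)}$. Hence at most $2t^{-1/2}\log(1/t)$ vertices of $U$ have $w_v\ge\sqrt t$. Their contribution to $\sum_tt|U_t|$ is at most $\sum_t2\sqrt t\log(1/t)\le C$.

If $v\in U_t$ and $w_v<\sqrt t$, then $t\le w_v/(1+\Lambda_v)^2$, where $\Lambda_v=\sum_{v'\in U:\,w_{v'}\le w_v}w_{v'}$. Summing first over levels, and then over vertices in order of increasing weight, bounds the remaining contribution by
$$2\sum_{v\in U}\frac{w_v}{(1+\Lambda_v)^2}\le2\int_0^\infty\frac{dy}{(1+y)^2}=2.$$

\paragraph*{The second sum.} For a cell $\zeta$, let $y(\zeta)$ be the maximum of $\mu(f)^{1/4}$ over the fibers $f$ through $\zeta$. A cell $\omega\in S_t\setminus F_t$ has a vertex $v\in U$ with $0<w_v<t\,g(\sqrt t)$. Let $f$ be the fiber through $\omega$ in the mode of $v$. Then $\mu(f)=\mu(\omega)/w_v>t^2$, so $y(\zeta)>\sqrt t$ on $f$. Also $\mu(f\setminus\{\omega\})\ge\mu(f)/2$. Consequently,
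$$x_\mu(\omega)\le\frac{x_\mu(\omega)^2}t\le b(\omega)^2\mu(f)g(\sqrt t)\le2b(\omega)^2\sum_{\zeta\sim\omega}\mu(\zeta)g(y(\zeta)).$$
By \eqref{eq:load}, the second sum is at most $4\EE g(y(\zeta))$, where $\zeta$ has distribution $\mu$.

For $0<z\le w(U)$, let $W$ be the smallest set of the form $\{v\in U:w_v<y\}$ with total weight at least $z$. If $\Lambda(y(\zeta))\ge z$, then every vertex of $W$ has weight less than $y(\zeta)$. But $y(\zeta)^4$ is the product of the weights of $k-1$ vertices of $\zeta$, so at most three of these lie in $W$. Thus $|\zeta\cap W|\le4$. The vertices of $\zeta$ are independent, and therefore
$$\PP\{\Lambda(y(\zeta))\ge z\}\le16\,\EE\,2^{-|\zeta\cap W|}\le16e^{-z/2}.$$
It follows that $\EE g(y(\zeta))\le C$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:nuc}}
By symmetrization, the contraction principle and the comparison of Rademacher with Gaussian sums, it suffices to treat normal entries. The spectral bound is known \citep{TS}. It follows by maximizing over the net of Lemma~\ref{lem:light} with $\delta=1/2$, which here has at most $e^{CH'}$ points.

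For the nuclear norm, split $\bW$ into its $q$ slices. We must show that a standard normal tensor $\bG$ on $[d]^h$ satisfies $\EE\|\bG\|_*\le Cd^h/\sqrt{H'}$. Splitting any tensor $\bY$ on $[d]^h$ into fibers gives
\begin{equation}\label{eq:crude}
\|\bY\|_*\le d^{(h-1)/2}\|\bY\|_{\rm F}.
\end{equation}
This settles bounded $h$, so assume that $h$ exceeds a large absolute constant. We approximate $\bG$ by a mixture of rank one tensors. The second moment calculation is of the kind used for spiked tensor models \citep[see, e.g.,][]{PWB}.

Let $\bu$ be the tensor product of $h$ independent uniform unit vectors in $\RR^d$. Put $\lambda^2=dh\log h/16$ and
$$\bZ=\frac{d^h}\lambda\,\EE_{\bu}\big[e^{\lambda\langle\bG,\bu\rangle-\lambda^2/2}\,\bu\big].$$
Then $\EE\|\bZ\|_*\le d^h/\lambda$ and $\EE\langle\bZ,\bG\rangle=d^h$. Moreover $\EE\|\bZ\|_{\rm F}^2=d^{2h}\lambda^{-2}\EE[\xi e^{\lambda^2\xi}]$, where $\xi$ is the inner product of two independent copies of $\bu$. The variable $\xi$ is symmetric, and the moments of a coordinate on the sphere give
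$$\EE\xi^{2s+2}=d^{-h}\pi_s^h,\qquad\pi_s=\prod_{i=1}^s\frac{2i+1}{2i+d}.$$
Expanding the exponential, we find
\begin{equation}\label{eq:series}
\EE\|\bZ-\bG\|_{\rm F}^2=d^h\sum_{s\ge1}\frac{\lambda^{4s}\pi_s^h}{(2s+1)!}.
\end{equation}
We use the two bounds
$$\pi_s\le(3s/d)^s,\qquad\pi_s\le\exp\Big(-\sum_{i=1}^s\frac{d-1}{2i+d}\Big)\le(1+s/d)^{-d/4}.$$

If $s>d\sqrt h$, the second bound gives $\pi_s^h\le h^{-dh/8}=e^{-2\lambda^2}$. These terms of the series sum to at most $e^{-\lambda^2}$. If $s\le d\sqrt h$, the second bound and concavity of the logarithm give $\pi_s\le e^{-s/(4\sqrt h)}$, while the first gives
$$\frac{\lambda^{4s}\pi_s^2}{(2s+1)!}\le\Big(\frac{3e\lambda^2}{2d}\Big)^{2s}\le h^{4s}.$$
The $s$th term is then at most $\{h^4e^{-(h-2)/(4\sqrt h)}\}^s$. For large $h$, the series in \eqref{eq:series} is therefore at most $h^{-2}$, uniformly in $d$. By \eqref{eq:crude},
$$\EE\|\bG\|_*\le\EE\|\bZ\|_*+\EE\|\bG-\bZ\|_*\le\frac{d^h}\lambda+\frac{d^h}{h\sqrt d}\le\frac{Cd^h}{\sqrt{H'}}.\eqno\square$$

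\end{document}
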